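# The price of avoiding swamping: minimax bounds for the Lasso after deletion of influential observations in Gaussian sparse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

High dimensional influence measures such as MIP and asymMIP are used in two stages: flagged observations are deleted, and the Lasso is fitted to the rest. We study how accurate any such pipeline can be. The model is $k$-sparse Gaussian regression with $n^{5/4}\le p\le n^{O(1)}$ and $k\log p\le\sqrt n$. A small fraction $\varepsilon=s/n$ of the observations is replaced, in a way that may depend on the sample. The detection rule is arbitrary, except that with probability $0.95$ it must delete fewer than $t$ good observations, where $t$ is at most a small multiple of $s$.

We prove a lower bound on the $\ell_2$ error, however the Lasso is tuned. A three-step rule attains it up to a constant when $\varepsilon^2\log n\le1$, and up to $O((\log n)^{1/4})$ otherwise. This rule knows $k$ and $s$ and is not computationally efficient. Under familywise error control ($t=1$), the optimal squared error has order
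$$\frac{k\log n}{n}+\min\{\varepsilon^2k\log^2n,\ \varepsilon\log n+\varepsilon^3k\},$$
provided $\varepsilon^2\log n\le1$ or $k\ge\log^2n$. Such pipelines keep the clean-data rate only up to order $\sqrt{n/\log n}$ influential observations, whereas a robust estimator tolerates order $\sqrt{nk\log p}$.

## 1 Introduction

Large regression datasets often contain corrupted observations, and analysts commonly remove them before fitting a standard model. Two things can go wrong. Influential observations may be retained (*masking*), or good observations may be deleted (*swamping*).

For $p>n$, Zhao et al. (2013) measured influence through marginal correlations. Zhao et al. (2019) added random group deletion to obtain MIP, and Barry et al. (2021) added expectiles to obtain asymMIP. Barry et al. calibrate their tests by the Bonferroni method and assess them partly by the error of a Lasso fitted afterwards. Their simulations suggest that a few extra false positives cost less than missed influential observations. This raises two questions. How small could a better influence measure make the Lasso error? How much swamping would it have to accept?

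The tension is an old one. Anscombe (1960) argued that rejection rules should be judged by estimation error, and Davies and Gather (1993) studied the largest outlier that an identifier can miss. For sparse regression under Huber contamination, Gao (2020) obtained the optimal rate among all estimators, which in our range of dimensions is $\sqrt{k\log p/n}+\varepsilon$. Filtering algorithms (Diakonikolas and Kane, 2019; Liu et al., 2020) are robust too, but their usual guarantees allow about as many good deletions as bad ones.

The closest work that we know comes from learning theory. Goldwasser et al. (2020) proved upper and lower bounds relating false rejections to errors in classification with adversarial test examples. Goel et al. (2024) constructed a filter that trades the rejection of good points against moment bounds on the retained points. Minchev et al. (2026) studied filtering for a prescribed set of learners. None of these works gives the error of a regression fit under a limit on swamping.

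We bound this error from below for every detection rule, under the Gaussian model and the conditions **C1–C3** of Section 2. The bound can exceed the rate for unrestricted estimators by a power of $n$. For example, under familywise error control and a fixed contamination fraction, the worst-case error is at least of order $\sqrt{k+\log n}$. We also construct a rule that matches the bound up to a constant, outside one window of parameters where the gap is $O((\log n)^{1/4})$.

Section 2 introduces the model, the algorithm and the theorems. Section 3 describes the contamination behind the lower bound. Section 4 applies the results to Bonferroni-calibrated influence measures, and Sections 5 and 6 discuss them. The remaining proofs are in the Supplement.

## 2 Models and Methods

**Notation.** We write $\|\cdot\|$ for the $\ell_2$ norm, or the operator norm of a matrix. A set in a subscript selects rows or columns. The set of influential observations is $S_{inf}$, and its estimate is $\widehat S_{inf}$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the exponent $\kappa$ in **C2**.

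### 2.1 Deletion followed by the Lasso

The original sample consists of $n$ independent observations from
$$y=x^\top\beta+\xi,\qquad x\sim N(0,\Sigma),\quad \xi\sim N(0,1),\tag{1}$$
with $\xi$ independent of $x$. A *contamination scheme* sees $\beta$, $\Sigma$ and the sample. It selects a set $S_{inf}$ of at most $s=\varepsilon n$ rows and overwrites them. Dependence on the sample also occurs in Model I of Barry et al. (2021), which builds its influential observations around the most extreme good one.

A *detection rule* maps the contaminated data to $\widehat S_{inf}$. It may know $k$ and $s$. Both schemes and rules may be randomized. For an integer $t\ge1$, call a rule **$t$-safe** if
$$P\big(|\widehat S_{inf}\setminus S_{inf}|\ge t\big)\le0.05$$
for all parameters in **C1** and all contamination schemes. Thus $t/n$ limits the false positive rate, and $t=1$ is familywise error control.

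The Lasso (Tibshirani, 1996) is fitted to the retained set $W=\widehat S_{inf}^{\,c}$:
$$\widehat\beta_\lambda\in\arg\min_b\ \tfrac12\sum_{i\in W}(y_i-x_i^\top b)^2+\lambda\|b\|_1,\qquad\lambda>0.$$
Let $\mathcal R$ be the infimum of the numbers $z$ for which some $t$-safe rule, followed by some data-driven choice of penalty and minimizer, satisfies $P(\|\widehat\beta-\beta\|>z)\le1/4$ for all parameters and schemes.

Our bounds use the quantities
$$d=k\log p,\qquad\delta=\sqrt{d/n},\qquad L=\log(n/t),$$
$$a=\sqrt{L+d/t},\qquad h=\min\{\sqrt\varepsilon,\ \varepsilon a\},$$
$$\rho=\sqrt L+\varepsilon\sqrt{k/t},\qquad\rho_+=\rho+\varepsilon\sqrt L\,(k/t)^{1/4}.$$
Here $\delta$ is the clean-data rate. Informally, a safe rule must tolerate predictor shifts of size $a$ and residuals of size $\rho$. The factor $h$ converts such a residual into bias.

### 2.2 A three-step detection procedure

The sparse regression depth of $b$ (Rousseeuw and Hubert, 1999; Gao, 2020) is
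$$D(b)=\min_{v\ne0,\ \|v\|_0\le2k}\ n^{-1}\big|\{i:(y_i-x_i^\top b)\,x_i^\top v\ge0\}\big|.$$

> **Algorithm 1.** Input: the data, $k,s,t$, and large constants $C_1,C_2$.
>
> **Pilot step.** Maximize $D$ over $k$-sparse vectors to obtain $\widetilde\beta$. Soft-threshold its coordinates at $\theta=\varepsilon(kt)^{-1/4}$ to obtain $\bar\beta$.
>
> **Residual step.** Delete every row with $|y_i-x_i^\top\bar\beta|>C_1\rho_+$.
>
> **Group step.** Look for a $k$-sparse unit vector $v$ and a set $A$ of retained rows, with $1\le|A|\le s$, such that
> $$\min_{i\in A}|x_i^\top v|>C_2\,a\sqrt{s/|A|}.$$
> Delete $A$, and repeat until no such pair exists.

The Group step deletes only sets that consist mostly of influential observations, a principle also used by Goldwasser et al. (2020) and Goel et al. (2024). Thresholding the pilot limits the number of spurious coordinates through which contamination can inflate the residual of a good row.

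### 2.3 Main results

We assume the following conditions. The constant $c_0$ is sufficiently small and $n_0$ is sufficiently large, both depending only on $\kappa$.

**C1.** Model (1) holds, $\|\beta\|_0\le k$, and the eigenvalues of $\Sigma$ lie in $[1/3,3]$.

**C2.** $n\ge n_0$, $\ n^{5/4}\le p\le n^\kappa$, $\ k\ge1$ and $k\log p\le\sqrt n$.

**C3.** The integers $s,t$ satisfy $s\le c_0n$ and $1\le t\le c_0s$.

**Theorem 1.** *Assume **C1–C3**. For every $t$-safe rule, there are a $k$-sparse $\beta$ and a contamination scheme, with $\Sigma=I$, such that with probability at least $1/2$,*
$$\|\widehat\beta_\lambda-\beta\|\ge c\rho h-C\sqrt{(\log n)/n}$$
*simultaneously for all $\lambda>0$ and all Lasso minimizers. Moreover, $\mathcal R\ge c(\delta+\rho h)$.*

**Theorem 2.** *Assume **C1–C3**. Algorithm 1 is $t$-safe. For a suitable deterministic $\lambda\asymp n(\delta+\rho_+h)/\sqrt k$, and for all parameters and schemes, with probability at least $0.95$,*
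$$\|\widehat\beta_\lambda-\beta\|\le C(\delta+\rho_+h).$$

The arithmetic-geometric mean inequality gives $\rho_+\le(1+(\varepsilon^2L)^{1/4})\rho$. Also, $\rho_+\le2\rho$ if $k\ge tL^2$ or $k\le t/\varepsilon^4$. Therefore
$$\boxed{\ \mathcal R\asymp\sqrt{\frac{k\log p}{n}}+\left(\sqrt{\log\frac nt}+\varepsilon\sqrt{\frac kt}\right)\min\left\{\sqrt\varepsilon,\ \varepsilon\sqrt{\log\frac nt+\frac{k\log p}{t}}\right\}\ }\tag{2}$$
except possibly when both $\varepsilon^2L>1$ and $\varepsilon^{-4}<k/t<L^2$. In that window the two bounds differ by a factor $O((\log n)^{1/4})$.

## 3 The contamination model

### 3.1 Design

Take $\Sigma=I$ and $T=\{1,\dots,k\}$. Among the columns after the first $k+1$, fix $k$ disjoint blocks of size $B=\lfloor(p-k-1)/k\rfloor$. Let $\eta$ be a small constant, chosen before $c_0$, and put
$$K=\lceil16t/\eta\rceil,\qquad m=\lfloor s/4\rfloor,\qquad N=n-2m+K,$$
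$$r=\tfrac12\sqrt L,\qquad r'=\tfrac{\varepsilon}{200}\sqrt{k/K}\ \mathbb 1(k\ge16K),$$
$$\alpha=\min\{r,\varepsilon^{-1/2}\},\qquad\mu^2=\min\Big\{\frac{\log p}{8K},\frac1{\varepsilon k}\Big\}.$$
By **C3**, $K\le m$ and $m\ge s/8$. Call $(x,\xi)\in\mathbb R^{p+1}$ *eligible* if $\xi\in[r,r+1]$ and $x_{k+1}\in[\alpha,\alpha+1]$.

Let $Q$ be the law of the following construction.

1. Draw $\beta^\circ_T$ uniformly from $[n,2n]^k$, and set the other coordinates of $\beta^\circ$ to zero. Form a set $M$ by choosing one column uniformly from each block. Put $J=T\cup\{k+1\}\cup M$.
2. Draw $N$ independent standard normal vectors $(x,\xi)$, with responses $y=x^\top\beta^\circ+\xi$. Discard $K$ eligible rows at random. If fewer are eligible, discard $K$ random rows. The remaining $n-2m$ rows are *ordinary*.
3. Draw $m$ independent standard normal vectors conditioned on eligibility. Add $\mu$ to their coordinates in $M$, and set $y=x^\top\beta^\circ+\xi+r'$. These rows are *parents*. Give each parent a *twin* with the same response, obtained by negating all predictors outside $J$.
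4. Output the ordinary rows and the $m$ pairs in random order.

Like Model II of Barry et al. (2021), this design shifts a subset of the predictors. The twins prevent the columns outside $J$ from absorbing the shift in the response, even when $\lambda$ is very small.

### 3.2 Performance of detection rules

The pairs are easy to find. However, a random selection of $K$ of their members could all be good observations, so a safe rule cannot delete many of them. Call a pair *broken* if at least one member is deleted.

**Lemma 1.** *Under **C1–C3**, with $Q$-probability at least $3/4$, a $t$-safe rule deletes fewer than $t$ ordinary rows and breaks fewer than $\eta m$ pairs.*

### 3.3 Effect on the subsequent analysis

**Lemma 2.** *Under **C1–C3**, the following holds with $Q$-probability at least $0.9$. For every retained set that omits fewer than $t$ ordinary rows and breaks fewer than $\eta m$ pairs, every $\lambda>0$, and every Lasso minimizer,*
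$$\|\widehat\beta_\lambda-\beta^\circ\|\ge c\rho h-C\sqrt{(\log n)/n}.$$

## 4 Application to calibrated influence measures

A Bonferroni-calibrated procedure that keeps its nominal level $0.05$ under contamination is $1$-safe. Hence any version of MIP or asymMIP either loses that level in our model or obeys the next lower bound. This holds for any expectiles, any number of subsets and any subset size.

**Corollary 1.** *Assume **C1–C3** with $t=1$. Then*
$$\mathcal R^2\gtrsim\frac{k\log n}{n}+\min\{\varepsilon^2k\log^2n,\ \varepsilon\log n+\varepsilon^3k\}.$$
*This order is attained if $\varepsilon^2\log n\le1$ or $k\ge\log^2n$. Along any sequence satisfying **C1–C3**, $\mathcal R=O(\delta)$ if and only if $s=O(\sqrt{n/\log n})$.*

*Proof.* Here $\rho^2h^2\asymp(\log n+\varepsilon^2k)\min\{\varepsilon,\varepsilon^2k\log n\}$. This has the order of the displayed minimum if $\varepsilon^2k\le\log n$. Otherwise both have order $\varepsilon^3k$.

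The minimum is $O(\delta^2)$ only if $s=O(\sqrt{n/\log n}+k)$, and $k\le\sqrt{n/\log n}$ by **C2**. The converse follows from the upper bound. ∎

A rule that is safe against $s$ replacements is safe against fewer. Thus, under **C1–C2**, every fixed contamination fraction gives $\mathcal R\ge c_\varepsilon\sqrt{k+\log n}$ for $t=1$ and large $n$. This includes the fraction $0.15$ used by Barry et al.

The next result gives the amount of swamping needed to recover the clean-data rate.

**Corollary 2.** *Along a sequence satisfying **C1–C3** and $k\log p\le s\le\sqrt{nk/\log n}$, we have $\mathcal R=O(\delta)$ if and only if*
$$t=\Omega\big(s^2\log n/n\big).$$

*Proof.* In this range $L\asymp\log n$, $\rho_+\asymp\rho\asymp\sqrt{\log n}$ and $\varepsilon L\le\delta$. The theorems give
$$\mathcal R/\delta\asymp1+\min\Big\{\sqrt{s\log n/d},\ s\sqrt{\log n/(nt)}\Big\}.$$
The first entry tends to infinity because $s\ge d$. ∎

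## 5 Discussion

The results support the empirical preference of Barry et al. (2021) for accepting some false positives. In the range of Corollary 2, the necessary allowance grows quadratically with the number of influential observations. The loss comes from combining a limit on swamping with an ordinary Lasso fit. The unthresholded pilot of Algorithm 1 has error $O(\delta+\varepsilon)$ on the same data.

The lower bound requires control of swamping under contamination that may depend on the sample. We do not prove it for rules that are valid only on clean data, or only under independent contamination. The bounds are worst-case and have unspecified constants, so they do not predict the outcome of a particular simulation.

Algorithm 1 searches over sparse supports, and we do not know whether a polynomial-time rule attains (2). We also leave open the exact rate in the window stated after (2).

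## 6 Conclusion

Under **C1–C3**, limiting the deletion of good observations imposes a lower bound on the error of the subsequent Lasso, whatever influence measure is used. The bound is sharp up to a constant when $\varepsilon^2\log n\le1$, and up to $O((\log n)^{1/4})$ otherwise. Going below it requires more swamping or a different final estimator.

## Supplement: proofs

### S1 Tools

**(T1)** (Davidson and Szarek, 2001.) With probability at least $1-2e^{-z^2/2}$, the singular values of a $j\times l$ standard Gaussian matrix lie within $\sqrt{\min(j,l)}+z$ of $\sqrt{\max(j,l)}$.

**(T2)** (Raskutti et al., 2010, Theorem 1.) If $Z$ has $j$ independent $N(0,\Sigma)$ rows in $\mathbb R^p$, then with probability at least $1-Ce^{-cj}$, for all $v$,
$$\|Zv\|\ge\tfrac14\sqrt j\,\|\Sigma^{1/2}v\|-9\sqrt{\max_l\Sigma_{ll}\,\log p}\ \|v\|_1.$$

**(T3)** A vector $b$ minimizes $\frac12\|y-Rb\|^2+\lambda\|b\|_1$ exactly when $e=y-Rb$ satisfies
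$$\|R^\top e\|_\infty\le\lambda,\qquad\langle Rb,e\rangle=\lambda\|b\|_1.$$
Thus $e$ is the projection of $y$ onto $\{e:\|R^\top e\|_\infty\le\lambda\}$ (Tibshirani and Taylor, 2012). In particular, $y\mapsto e$ is $1$-Lipschitz, and $\|e\|,\|Rb\|\le\|y\|$. Also, $b$ has the least $\ell_1$ norm among vectors with the same fit. For two penalties, the displayed conditions give
$$\|e-e'\|^2=\langle e-e',Rb'-Rb\rangle\le(\lambda-\lambda')(\|b'\|_1-\|b\|_1).\tag{3}$$

### S2 Proof of Lemma 1

We explain the data in two ways. The second uses the planted-submatrix second moment method (see Butucea and Ingster, 2013) and a total variation coupling of the kind used by Chen et al. (2018). A random reordering of the output of a scheme has the law of the output of another scheme, so we ignore row order.

**Step 1: the ordinary rows can be good.** Given $\beta^\circ$, start with $n$ observations from (1). Overwrite $n-N$ random rows, together with the $K$ rows discarded from the other $N$, by the $m$ pairs. This uses $2m\le s$ replacements and produces $Q(\cdot\mid\beta^\circ)$. Hence
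$$Q(\text{at least }t\text{ ordinary rows are deleted})\le0.05.\tag{4}$$

**Step 2: a second regression vector.** Choose $K$ pairs uniformly, and one member uniformly from each. Call the resulting set $I$. Given $M$, parents and twins have the same law, so the rows in $I$ are independent with that law.

If $r'=0$, put $\gamma=0$. Otherwise let $\gamma$ be the shortest vector supported on $T$ with $x_i^\top\gamma=r'$ for all $i\in I$. The matrix $X_{I,T}$ is standard Gaussian, with $k\ge16K$ and $K\ge16$. By (T1), its least singular value is at least $\sqrt k/2$ with probability at least $0.99$. In that case
$$\|\gamma\|\le2r'\sqrt{K/k}=\varepsilon/100.$$
If $\|\gamma\|>\varepsilon/100$, declare a failure and reset $\gamma=0$. Put $\beta=\beta^\circ+\gamma$. Unless there is a failure, $y_i=x_i^\top\beta+\xi_i$ for all $i\in I$.

The laws of one observation under $\beta$ and $\beta^\circ$ are within $\|\gamma\|/2\le\varepsilon/200$ in total variation. Condition on $\beta^\circ$, $M$, the pairs and $I$. Couple the $N$ rows from item 2 of the design, before discarding, maximally row by row with $N$ independent observations under $\beta$. Declare a failure if more than $s/2$ rows differ. By Markov's inequality this has probability at most $0.01$.

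Apply the discarding operation to the second sample, using its own errors to define eligibility. Let $V$ be its remaining vectors $(x,\xi)$. The conditional law of $V$ does not depend on the conditioning variables. Unless there is a failure, all but $s/2+K$ of the corresponding rows occur among the ordinary rows.

**Step 3: the rows in $I$ can be good.** Consider
$$Z=\big(\beta,\ (x_i,\xi_i)_{i\in I},\ V\big).$$
Compare it with a triple $Z'$ obtained from uncontaminated data, as follows. Draw $\beta$ from the law of $\beta^\circ$, draw $n$ observations from (1), and apply the discarding operation to $N$ of them. Let $Z'$ consist of $\beta$, the $K$ selected vectors $(x,\xi)$, and the other $N-K$ vectors. Three comparisons show that $\mathrm{TV}(Z,Z')\le0.03$.

* Given the other two components of $Z$, the vector $\beta$ is uniform on a translate of the cube. Removing the translation costs at most $\|\gamma\|_1/n\le\sqrt k/n\le0.01$.
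* After averaging over $M$, the $\chi^2$ divergence of the $K$ shifted vectors from unshifted eligible vectors is
$$\Big(1+\frac{e^{K\mu^2}-1}{B}\Big)^k-1\le\exp(2k^2p^{-7/8})-1.$$
Since $k^2\le n\le p^{4/5}$, removing the shift costs at most $0.01$.
* In $Z'$, if at least $K$ rows are eligible, the selected vectors are independent eligible normal vectors, independent of the rest. For large $L$, eligibility has probability at least $(2\pi)^{-1}e^{-(r+1)^2}\ge\sqrt{t/n}$. For small $c_0$, the expected number of eligible rows therefore exceeds $1000K$. By Chebyshev's inequality, fewer than $K$ occur with probability at most $0.01$.

Now define a contamination scheme. It forms $Z'$ and generates the entire construction from its conditional law given $Z=Z'$. It keeps the $K$ selected rows and those rows of $V$ that occur among the ordinary rows. It overwrites the others to produce the generated dataset. Without a failure, this needs at most
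$$(2m-K)+(s/2+K)\le s$$
replacements, and all rows in $I$ are good. After a failure, or where the conditional law is undefined, it changes nothing.

Safety holds for each $\beta$, and hence on average over $\beta$. Adding the total variation distance and the two failure probabilities gives
$$Q(\text{at least }t\text{ rows of }I\text{ are deleted})\le0.05+0.03+0.02=0.1.\tag{5}$$

**Step 4: counting broken pairs.** Condition on the data, the pairing and the output of the rule. The choice of $I$ is still uniform. If at least $\eta m$ pairs are broken, the number of deleted rows in $I$ has mean at least $\eta K/2\ge8t$.

This number is a sum of negatively correlated indicators, so its variance is at most its mean. By Chebyshev's inequality, it is at least $t$ with probability at least $1/2$. By (5), the probability of breaking at least $\eta m$ pairs is at most $0.2$. Together with (4), this proves the lemma. ∎

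### S3 Proof of Lemma 2

Condition on $\beta^\circ$ and $M$. Let $G$ index all $N$ rows from item 2 of the design, including those discarded. Let $H$ index the $2m$ paired rows. On $G\cup H$, write
$$\zeta=y-X\beta^\circ,\qquad R=X_{J^c},\qquad\rho_0=r+r'.$$
The vectors $(x_i,\zeta_i)$, $i\in G$, are independent standard normal. For $i\in H$, we have $\zeta_i\in[\rho_0,\rho_0+1]$.

Let $\mathcal A=\{A\subset G:|G\setminus A|\le2K\}$. Then $\log|\mathcal A|\le4KL$, and $\log n\le tL\le KL$. Every retained set $W$ in the lemma has $W\cap G\in\mathcal A$. Our bounds will be uniform over these sets, which accounts for both the discarding and the detection rule.

For a row set $U$, choose a Lasso solution $b^U_\lambda$ as a function of $(R_U,\zeta_U)$. Let $e^U_\lambda$ be its residual, extended by zero outside $U$.

We use fewer than ten events, each of probability at least $0.99$. Until the last paragraph, the constants do not depend on $\eta$, provided $c_0$ is small relative to $\eta$.

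**Step 1: the auxiliary coefficients are bounded.** Removing the twins from $R$ leaves a standard Gaussian matrix $\bar R$ with at most $n$ rows and at least $p/2$ columns. We recall a proof of its quotient property (see Wojtaszczyk, 2010).

Put $\tau=\sqrt{(\log p)/10}$. For a fixed unit vector $e$,
$$P(\|\bar R^\top e\|_\infty\le\tau)\le(1-p^{-1/10})^{p/2}\le e^{-n^{9/8}/2}.$$
The sphere has a $1/(2\sqrt n)$-net of size at most $(1+4\sqrt n)^n$. With probability tending to one, all columns have norm at most $2\sqrt n$ and $\|\bar R^\top e\|_\infty>\tau$ on the net. Then $\|\bar R^\top e\|_\infty\ge(\tau-1)\|e\|$ for all $e$.

By duality, every vector $z$ can be written as $\bar Rb$ with $\|b\|_1\le C\|z\|/\sqrt{\log p}$. A twin's fitted value is the negative of its parent's. Therefore (T3) gives, for all $U$ and $\lambda$,
$$\|b^U_\lambda\|_1\le C\|\zeta_U\|/\sqrt{\log p}.\tag{6}$$

By (T1) and a union bound,
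$$\|\zeta_G\|\le2\sqrt n,\qquad\max_{A\in\mathcal A}\|\zeta_{G\setminus A}\|^2\le CKL.$$
Since $KL/n$ is small, (T2) holds for all $R_A$, $A\in\mathcal A$, simultaneously. Combining it with (6) and $\|R_Ab^A_\lambda\|\le2\sqrt n$ yields
$$\|b^A_\lambda\|\le C\qquad(A\in\mathcal A,\ \lambda>0).\tag{7}$$

**Step 2: a grid of penalties suffices.** Let $\Lambda=\{jn^{-3}:1\le j\le n^5\}$. For large $n$, we have $\|\zeta\|\le n$ and $\|R_U^\top\zeta_U\|_\infty\le n^2$. Hence $e^U_\lambda$ is constant for $\lambda\ge n^2$. By (3) and (6), each $\lambda>0$ has a $\lambda'\in\Lambda$ such that
$$\|e^U_\lambda-e^U_{\lambda'}\|\le C/n\quad\text{for all }U.\tag{8}$$

**Step 3: the residuals are stable.** For fixed $A\in\mathcal A$ and $\lambda\in\Lambda$, the at most $s$ rows of $\bar R$ outside $A$ are independent of $b^A_\lambda$. A $\chi^2$ tail bound, a union bound and (7) give
$$\|R_{(G\cup H)\setminus A}\,b^A_\lambda\|^2\le C(s+KL)\le CsL.$$

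If $A\subset U$, then $b^A_\lambda$ also solves the problem on $U$ when the responses on $U\setminus A$ are replaced by their predictions. The Lipschitz property in (T3) therefore gives
$$\|e^U_\lambda-e^A_\lambda\|\le\|(\zeta-Rb^A_\lambda)_{U\setminus A}\|\le C\sqrt s\,\rho_0.$$
Take $A=W\cap G$, first with $U=W$ and then with $U=G$. We obtain
$$\|e^W_\lambda-e^G_\lambda\|\le C\sqrt s\,\rho_0\qquad(\lambda\in\Lambda).\tag{9}$$
Since $e^G_\lambda$ vanishes on $H$, the same bound holds for $\|(e^W_\lambda)_H\|$.

**Step 4: the residuals correlate with the shift.** Let $\omega$ equal $\alpha$ in coordinate $k+1$, equal $\mu$ on $M$, and vanish elsewhere. Put
$$a_0=\|\omega\|,\qquad w=\omega/a_0-\sqrt{2/k}\,\mathbf 1_T.$$
Then $\|w\|^2=3$ and $a_0^2\le2/\varepsilon$. By (T1),
$$\|X_J\|\le C\sqrt n+\sqrt{2m}\,a_0\le C\sqrt n.\tag{10}$$

The vector $g=X_Gw$ is $N(0,3I)$ and independent of $(R,\zeta)$. There are at most $\exp(C(s+KL))$ pairs $(W,\lambda)$ with $W\cap G\in\mathcal A$ and $\lambda\in\Lambda$. Apply Gaussian tail bounds separately to $\langle g,e^G_\lambda\rangle$ and $\langle g,(e^W_\lambda-e^G_\lambda)_G\rangle$. By (9), uniformly over these pairs,
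$$|\langle g,(e^W_\lambda)_G\rangle|\le C\sqrt{n\log n}+C\rho_0\sqrt{s(s+KL)}.\tag{11}$$

For $i\in H$, write $x_i^\top w=a_0+z_i$. Then $Ez_i^2\le3$, so Markov's inequality gives $\sum_Hz_i^2\le Cs$. By (9),
$$\Big|\sum_{i\in H}z_i(e^W_\lambda)_i\Big|\le Cs\rho_0.\tag{12}$$

In an unbroken pair the fitted values cancel, so the two residuals sum to at least $2\rho_0$. Broken pairs leave at most $\eta m$ retained rows. By (9) and Cauchy–Schwarz,
$$\sum_{i\in H}(e^W_\lambda)_i\ge2(1-\eta)m\rho_0-C\sqrt{\eta ms}\,\rho_0\ge m\rho_0,\tag{13}$$
where we now fix $\eta$ sufficiently small.

Since $a_0^2\ge\min\{L/4,1/\varepsilon\}$,
$$\frac{1+KL/s}{a_0^2}\le\frac4L+\varepsilon+\frac{4K}s+\frac{KL}n.$$
The right side can be made arbitrarily small by decreasing $c_0$. Combining (11)–(13), and using (8) and (10) to pass from the grid to all $\lambda>0$, we get
$$\langle Xw,e^W_\lambda\rangle\ge\tfrac12a_0m\rho_0-C\sqrt{n\log n}.\tag{14}$$

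**Step 5: the penalty cancels.** Let $\Delta=\widehat\beta_\lambda-\beta^\circ$, and let $\widehat e$ be the residual of the full Lasso, extended by zero outside $W$. If a coordinate of $\widehat\beta_\lambda$ in $T$ is nonpositive, then $\|\Delta\|\ge n$ and the lemma holds.

Otherwise, optimality gives $X_j^\top\widehat e=\lambda$ for $j\in T$, and $|X_j^\top\widehat e|\le\lambda$ for all $j$. Thus
$$\langle Xw,\widehat e\rangle\le\lambda\big(\sqrt{k+1}-\sqrt{2k}\big)\le0.$$
Moreover, $\widehat e$ is the Lasso residual for the design $R_W$ and the response $\zeta_W-X_{W,J}\Delta_J$. By (T3) and (10), $\|\widehat e-e^W_\lambda\|\le C\sqrt n\|\Delta\|$. The left side of (14) is therefore at most $Cn\|\Delta\|$, and
$$\|\Delta\|\ge c\,\varepsilon a_0\rho_0-C\sqrt{(\log n)/n}.$$

Finally, $K\asymp t$ and
$$a_0^2=\min\{L/4,1/\varepsilon\}+\min\{d/(8K),1/\varepsilon\},$$
so $\varepsilon a_0\gtrsim h$. Also $\rho_0\gtrsim\rho$. This is immediate if $k\ge16K$, and otherwise $\varepsilon\sqrt{k/t}\lesssim1$. ∎

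### S4 Proof of Theorem 1

The conclusions of Lemmas 1 and 2 hold together with probability at least $0.65$. Hence they hold with conditional probability at least $1/2$ for some $\beta^\circ$. By Step 1 of S2, this conditional law is generated by a contamination scheme with parameter $\beta^\circ$. This proves the first assertion.

The bound $\mathcal R\gtrsim\delta$ is the usual clean-data bound (compare Raskutti et al., 2011), and we recall the argument. A greedy choice gives at least $(\sqrt B/2)^k\ge e^{cd}$ sets $M$ that pairwise differ in more than $k/2$ blocks. The vectors $c'\delta\mathbf 1_M/\sqrt k$ are $c'\delta$-separated. Their sample laws have pairwise Kullback–Leibler divergence at most $c'^2d$. For small $c'$, Fano's inequality forces an error of at least $c'\delta/2$ with probability at least $1/2$.

Since $\sqrt{(\log n)/n}\le\delta$, we conclude that
$$\mathcal R\ge\max\{c\delta,\ c\rho h-C\delta\}\gtrsim\delta+\rho h.\qquad∎$$

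### S5 Proof of Theorem 2

Let $X^\circ$ and $\xi$ be the predictors and errors before contamination. Let $\beta^\theta$ be $\beta$ soft-thresholded at $\theta$, and put $u=\beta-\beta^\theta$. This vector is deterministic, and $\|u\|\le\varepsilon(k/t)^{1/4}$.

**Step 1: a good event.** With probability at least $0.95$, the following four statements hold.

(a) For every row set $A$ of size $j\ge1$, and every $v$ with at most $l$ nonzero coordinates outside $\operatorname{Supp}(\beta)$,
$$\|X^\circ_Av\|^2\le C\big(k+l\log p+j\log(en/j)\big)\|v\|^2,$$
$$\|\xi_A\|^2\le Cj\log(en/j),\qquad\|X_A^\circ u\|^2\le Cj\log(en/j)\|u\|^2.$$

(b) $\|X^{\circ\top}\xi\|_\infty\le C\sqrt{n\log p}$.

(c) If $|A^c|\le2s$, then $\|X_A^\circ v\|\ge c\sqrt n\|v\|-C\sqrt{\log p}\,\|v\|_1$ for all $v$.

(d) Uniformly over $k$-sparse vectors, the depth in the original sample is within $C\delta$ of the population depth.

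Statement (a) follows from (T1) and a union bound over $(en/j)^j$ row sets, $p^l$ column sets, and all $j,l$. Statement (b) is a Gaussian maximal inequality. Statement (c) follows from (T2) and a union bound, because $\varepsilon$ is small. Statement (d) is Proposition 3.2 in the arXiv version of Gao (2020). The rest of the proof is deterministic.

**Step 2: the pilot.** Contamination changes each depth by at most $\varepsilon$. The population depth at $\beta$ is $1/2$. At $b\ne\beta$, the direction $v=b-\beta$ shows that it is at most
$$\tfrac12-\pi^{-1}\arctan\|\Sigma^{1/2}(b-\beta)\|.$$
By (d), $\|\widetilde\beta-\beta\|\le C(\delta+\varepsilon)$.

Soft-thresholding is $1$-Lipschitz, so $\beta^\theta-\bar\beta$ obeys the same bound. Its number of nonzero coordinates outside $\operatorname{Supp}(\beta)$ is
$$l\le\min\{k,\ C(\delta+\varepsilon)^2/\theta^2\}.$$
We have $a\ge\max\{1,(k/t)^{1/4}\}$ and $\rho\ge1+\varepsilon\sqrt{k/t}\ge\sqrt\varepsilon(k/t)^{1/4}$. Considering the two possible values of $h$ gives
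$$\|\bar\beta-\beta\|\le C(\delta+\varepsilon)+\varepsilon(k/t)^{1/4}\le C(\delta+\rho h).\tag{15}$$

**Step 3: swamping in the Residual step.** By (a), the mean squared pilot residual over any $\lceil t/2\rceil$ good rows is at most a constant times
$$L+\varepsilon^2L\sqrt{k/t}+(\delta+\varepsilon)^2\Big(L+\frac kt+\frac{l\log p}t\Big).$$
Condition **C2** gives $\delta^2d\le1$. Hence all terms other than the one containing $l$ are $O(\rho_+^2)$.

The term containing $l$ is $O(1)$ if $\delta\ge\varepsilon$ or $t\ge\sqrt n$. In the remaining case, $l\lesssim\sqrt{kt}$ and $\log p\le2\kappa L$, so it is $O(\varepsilon^2L\sqrt{k/t})$. The whole expression is therefore $O(\rho_+^2)$. For large $C_1$, fewer than $t/2$ good rows are deleted.

**Step 4: swamping in the Group step.** Let $A$ be a deleted group, put $q=s/|A|\ge1$, and let $j$ be its number of good rows. If $j\ge t/(4q)$, then (a) gives
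$$C_2^2a^2q<C\big(d/j+\log(en/j)\big)\le C\big(4qd/t+L+\log(4eq)\big)\le C'a^2q.$$
This is impossible for large $C_2$. Each group therefore has a proportion of good rows below $t/(4s)$.

The total number $F$ of good rows deleted in this step satisfies $F\le t(s+F)/(4s)$, so $F\le t/3$. Together with Step 3, this proves that the rule is $t$-safe.

Let $O=W\cap S_{inf}$, and let $v$ be a $k$-sparse unit vector. At termination, the $j$th largest value of $|x_i^\top v|$ on $O$ is at most $C_2a\sqrt{s/j}$. Hence
$$\sum_{i\in O}|x_i^\top v|\le2C_2as.\tag{16}$$

**Step 5: the Lasso.** Put
$$E=\delta+\rho_+h,\qquad\Delta=\widehat\beta_\lambda-\bar\beta,\qquad\bar e=y-X\bar\beta,\qquad A=W\setminus S_{inf}.$$
Then $|A^c|\le2s$. Define $\|\Delta\|_*=\|\Delta\|+\|\Delta\|_1/\sqrt k$. Sorting the coordinates by size splits $\Delta$ into $k$-sparse pieces whose norms sum to at most $\|\Delta\|_*$. Thus the sparse-vector bounds in (a) and (16) extend to $\Delta$ with this norm.

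On the good rows,
$$\langle\bar e_A,X_A\Delta\rangle=\langle\xi,X^\circ\Delta\rangle-\langle\xi_{A^c},X^\circ_{A^c}\Delta\rangle+\langle X_A^\circ(\beta-\bar\beta),X_A^\circ\Delta\rangle.$$
By (a) and (b), this is at most
$$Cn\big(\delta+\varepsilon\log(1/\varepsilon)+\|\bar\beta-\beta\|\big)\|\Delta\|_*\le CnE\|\Delta\|_*.$$
Here we used (15) and $\varepsilon\log(1/\varepsilon)\le\min\{\varepsilon L,\sqrt{\varepsilon L}\}\le\rho h$.

On $O$ we have $|\bar e_i|\le C_1\rho_+$. Using either (16) or completion of the square,
$$\langle\bar e_O,X_O\Delta\rangle-\tfrac12\|X_O\Delta\|^2\le C\min\{s\rho_+a\|\Delta\|_*,\ s\rho_+^2\}\le Cn(E\|\Delta\|_*+E^2).$$

Comparing the Lasso objective at $\widehat\beta_\lambda$ and at the $k$-sparse vector $\bar\beta$ now gives a constant $C_3$, independent of $\lambda$, such that
$$\tfrac12\|X_A\Delta\|^2\le C_3n(E\|\Delta\|_*+E^2)+\lambda\big(2\sqrt k\|\Delta\|-\|\Delta\|_1\big).$$
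Choose $\lambda=2C_3nE/\sqrt k$. Then
$$\tfrac12\|X_A\Delta\|^2+C_3nE\|\Delta\|_1/\sqrt k\le C_3nE(5\|\Delta\|+E).$$

If $\|\Delta\|\ge E$, it follows that $\|\Delta\|_1\le6\sqrt k\|\Delta\|$. By (c) and **C2**, $\|X_A\Delta\|^2\ge cn\|\Delta\|^2$, and therefore $\|\Delta\|\le CE$. In either case, (15) yields $\|\widehat\beta_\lambda-\beta\|\le CE$. ∎
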